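# Unmatched Projector/Backprojector Pairs under Finite Perturbations: Worst-Case Errors and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tomographic reconstruction when the projector $A$, the backprojector $A^T$ and the data have independent errors of 2-norm at most $\varepsilon_1$, $\varepsilon_2$ and $\delta$. We assume that $\varepsilon_2$ is below the smallest nonzero singular value $\sigma$ of $A$, and that the backprojector keeps the rank of $A$, which is automatic for full rank. We determine all perturbed solutions and show that the squared worst-case error is the value of an explicit convex program. We give a closed-form bound that is attained for every $A$ by suitable data, and the exact condition for the error to be finite. For a nonsquare matrix of full rank this condition is $\varepsilon_1^2+\varepsilon_2^2<\sigma^2$. Unless $A$ is square and nonsingular, the finiteness condition is also necessary and sufficient for the basic stationary iteration to converge for all such errors with a common relaxation parameter. For nonsquare matrices of full rank we give a convergence factor and a relaxation bound that are exact when complex perturbations are allowed. Finally, for any pair with a power-bounded iteration matrix, we bound the noise error after $k$ steps by a term of order $\sqrt k$ plus a term proportional to $k$ times the mismatch.

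**Key words.** unmatched transpose, perturbation theory, algebraic iterative reconstruction, numerical range, semi-convergence

**AMS subject classifications.** 65F10, 65F20, 65F22

## 1. Introduction.

Algebraic methods in computed tomography (CT) alternate between two operations. The forward projection multiplies by the matrix of the discretized problem

$$Ax\approx\bar b,\qquad A\in\mathbb R^{m\times n},\tag{1}$$

and the backprojection ideally multiplies by $A^T$. Fast software often discretizes the two operations separately, which gives an unmatched pair [18]. Following Elfving and Hansen [7], we write the quantities actually used as

$$\tilde A=A+E_1,\quad B=A^T+E_2,\quad b=\bar b+\delta b,\qquad \|E_1\|\le\varepsilon_1,\quad\|E_2\|\le\varepsilon_2,\quad\|\delta b\|\le\delta.\tag{2}$$

The main perturbation result of [7] concerns the unmatched normal equations $B\tilde Ax=Bb$. With $\bar x$ and $\bar r$ the unperturbed solution and residual, and $\sigma$ the smallest nonzero singular value of $A$, it states that to first order

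$$\|\delta x\|\lesssim\frac1\sigma\big(\|P_{\mathcal R(A)}\delta b\|+\|E_1\bar x\|\big)+\frac1{\sigma^2}\|E_2\bar r\|.\tag{3}$$

That paper also has a first-order bound for the minimum-norm problem, a convergence criterion in terms of the eigenvalues of the perturbed product, and a general noise bound that is linear in the iteration number.

Dong, Hansen, Hochstenbach and Riis [4] identified the limit of the iteration and extended (3) to a shifted problem. Hansen, Hayami and Morikuni [12] refined (3) for rank-deficient matrices, and left the inconsistent form of the minimum-norm problem open. These estimates are still of first order in the matrix errors. Garrison and Ipsen [11, Theorem 5.2] treat finite errors, for full column rank and a more general left factor. Their bound contains the perturbed solution and its residual, and in our setting it multiplies the relative error in $A$ by the squared condition number. Finite bounds are classical for matched pairs [17], and they are known for outer inverses with perturbed subspaces [6]. Sufficient convergence conditions for a related proximal method are given in [2].

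We solve the worst-case problem behind (3) exactly, for every rank and shape, assuming $\varepsilon_2<\sigma$ and $\operatorname{rank}B=\operatorname{rank}A$. This is our main result, Proposition 3. For $m>n=\operatorname{rank}A$ it says that the error is bounded if and only if $\varepsilon_1^2+\varepsilon_2^2<\sigma^2$, and that then

$$\|\delta x\|\le\frac{\delta+\varepsilon_1\|\bar x\|+\varepsilon_2\|\bar r\|/\sigma}{\sqrt{\sigma^2-\varepsilon_2^2}-\varepsilon_1}.\tag{4}$$

For every such $A$ there are data and perturbations that give equality.

Section 2 contains the perturbation analysis, including a bound for the case left open in [12]. In Section 3 we locate the eigenvalues of the perturbed product and estimate the iteration and noise errors. Section 4 gives examples.

All norms are 2-norms. We write $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$ for range and null space, $P_{\mathcal S}$ for the orthogonal projector onto $\mathcal S$, $\rho(\cdot)$ for the spectral radius, and $t_+=\max(t,0)$. Matrices are real unless stated otherwise.

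## 2. Finite Perturbation Analysis.

Let $A=U\Sigma V^T$ be the compact singular value decomposition, with rank $r\ge1$, singular values $\sigma_1\ge\dots\ge\sigma_r=\sigma$ and singular vectors $u_j,v_j$. Put

$$\bar x=A^\dagger\bar b,\qquad \bar r=\bar b-A\bar x,\qquad \bar y=(A^\dagger)^T\bar x .$$

Throughout this section $\varepsilon_2<\sigma$. Then $V^TB=\Sigma U^T+V^TE_2$ has rank $r$, so $\operatorname{rank}B\ge r$. We call the perturbations (2) *admissible* if $\operatorname{rank}B=r$. This is no restriction when $A$ has full rank, and the rank of $\tilde A$ is left free. We study the problem

$$B\tilde Ax=Bb,\qquad x\in\mathcal R(B).\tag{5}$$

For $r=n$ these are the unmatched normal equations. For $r=m$ this is the unmatched minimum-norm problem $\tilde ABy=b$, $x=By$. In general it is the problem solved by the limit of the iteration in Section 3, cf. [4].

### 2.1. The Set of Perturbed Solutions.

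Define

$$\varepsilon_L=\begin{cases}\varepsilon_2,&m>r,\\0,&m=r,\end{cases}\qquad \varepsilon_R=\begin{cases}\varepsilon_2,&n>r,\\0,&n=r.\end{cases}$$

Let $\theta_L=\arcsin(\varepsilon_L/\sigma)$, $c_L=\cos\theta_L$ and $K_L=\Sigma^2-\varepsilon_L^2I$, and define $\theta_R,c_R,K_R$ likewise. We split $x\in\mathbb R^n$ and $s\in\mathbb R^m$ as

$$x=V\xi+x_0,\quad x_0\in\mathcal N(A),\qquad s=U\eta+s_0,\quad s_0\in\mathcal N(A^T).$$

We need Parrott's theorem [14], [3], which holds for real matrices: if the first block row and the first block column of a $2\times2$ block matrix have norm at most $\varepsilon$, then the $(2,2)$ block can be replaced so that the whole matrix has norm at most $\varepsilon$. It shows that the range and the null space of $B$ can be tilted independently.

**Lemma 1.** *There is an admissible $B$ with $x\in\mathcal R(B)$ and $Bs=0$ if and only if*

$$\|x_0\|\le\varepsilon_R\|K_R^{-1/2}\xi\|,\tag{6a}$$

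$$\|K_L^{1/2}\eta\|\le\varepsilon_L\|s_0\|.\tag{6b}$$

*Moreover, every admissible $B$ has $\mathcal R(B)=\mathcal R(V+G)$ for a matrix $G$ with $AG=0$, $\|GK_R^{1/2}\|\le\varepsilon_R$ and $\|V+G\|\le1/c_R$.*

*Proof.* Condition (6b) is equivalent to $\|A^Ts\|\le\varepsilon_2\|s\|$. When $m=r$, both say that $s=0$.

Let $G\in\mathbb R^{n\times r}$ satisfy $AG=0$, and put $\mathcal T=\mathcal R(V+G)$. Then $\mathcal T^\perp$ consists of the vectors $v=w-VG^Tw$ with $w\in\mathcal N(A)$. For these vectors

$$\|Av\|^2-\varepsilon_2^2\|v\|^2=\|K_R^{1/2}G^Tw\|^2-\varepsilon_R^2\|w\|^2 .$$

Hence

$$\|P_{\mathcal T^\perp}A^T\|\le\varepsilon_2\quad\Longleftrightarrow\quad\|GK_R^{1/2}\|\le\varepsilon_R.\tag{7}$$

Let $B$ be admissible. Since $B$ and $V^TB$ both have rank $r$, the matrix $V^T$ maps $\mathcal R(B)$ bijectively onto $\mathbb R^r$. Thus $\mathcal R(B)=\mathcal T$ for some $G$. From $P_{\mathcal T^\perp}A^T=-P_{\mathcal T^\perp}E_2$ we see that both sides of (7) hold. A vector $x\in\mathcal R(B)$ has $x_0=G\xi$, which gives (6a) and

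$$\|x\|^2\le\|\xi\|^2+\varepsilon_R^2\|K_R^{-1/2}\xi\|^2=\|\Sigma K_R^{-1/2}\xi\|^2\le\|\xi\|^2/c_R^2.\tag{8}$$

If $Bs=0$, then $A^Ts=-E_2s$, which gives (6b).

Conversely, assume (6a) and (6b). Take $G=x_0(K_R^{-1}\xi)^T/\|K_R^{-1/2}\xi\|^2$, or $G=0$ if $\xi=0$. Then $x\in\mathcal T$ and both sides of (7) hold. Partition $A^T$ according to $\mathbb R^n=\mathcal T^\perp\oplus\mathcal T$ and $\mathbb R^m=\operatorname{span}\{s\}\oplus s^\perp$. Its first block row and first block column have norm at most $\varepsilon_2$. By Parrott's theorem there is an $X$ with $\|X\|\le\varepsilon_2$ that agrees with $A^T$ outside the $(2,2)$ block. Then $B=A^T-X$ satisfies $Bs=0$ and $\mathcal R(B)\subseteq\mathcal T$. Since $\operatorname{rank}B\ge r$, we have $\mathcal R(B)=\mathcal T$. ∎

A vector $x\in\mathcal R(B)$ solves (5) exactly when $B$ annihilates

$$s=b-\tilde Ax=\bar b-Ax+(\delta b-E_1x).$$

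As in the classical backward error theorem [16], the vector $\delta b-E_1x$ ranges over the whole ball of radius $\delta+\varepsilon_1\|x\|$, independently of $B$. This proves the following.

**Proposition 2.** *Let $\mathcal X$ be the set of solutions of (5) for all admissible perturbations. Then $x\in\mathcal X$ if and only if there is an $s$ such that (6a) and (6b) hold and*

$$\|\bar b-Ax-s\|\le\delta+\varepsilon_1\|x\|.\tag{6c}$$

### 2.2. The Worst-Case Error.

Our aim is to find $\Delta=\sup_{x\in\mathcal X}\|x-\bar x\|$. Put $\bar\xi=V^T\bar x$, $h=\xi-\bar\xi$ and

$$q=\frac{\varepsilon_1}{\sigma c_Lc_R},\qquad \nu=\varepsilon_R\|K_R^{-1/2}\bar\xi\|,\qquad\beta=\sqrt{\|\bar x\|^2+\nu^2},\qquad H_0=\frac{\delta+\varepsilon_1\beta+\|\bar r\|\sin\theta_L}{\sigma c_L}.$$

We begin with an upper bound. Orthogonality gives

$$\|\bar b-Ax-s\|^2=\|\Sigma h+\eta\|^2+\|\bar r-s_0\|^2.\tag{9}$$

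By (6b) we have $\|\eta\|\le\tan\theta_L\|s_0\|$. Using $\sigma\|h\|\le\|\Sigma h+\eta\|+\|\eta\|$, then the Cauchy–Schwarz inequality, (9) and (6c), we get

$$\begin{aligned}\sigma c_L\|h\|&\le c_L\|\Sigma h+\eta\|+\sin\theta_L\|\bar r-s_0\|+\sin\theta_L\|\bar r\|\\&\le\delta+\varepsilon_1\|x\|+\|\bar r\|\sin\theta_L .\end{aligned}$$

Condition (6a) implies (8), and $\beta=\|\Sigma K_R^{-1/2}\bar\xi\|$. Therefore $\|x\|\le\beta+\|h\|/c_R$, and so $(1-q)\|h\|\le H_0$. Condition (6a) also gives $\|x_0\|\le\nu+\|h\|\tan\theta_R$. For $q<1$ we conclude that

$$\|x-\bar x\|^2\le H^2+(\nu+H\tan\theta_R)^2,\qquad H=\frac{H_0}{1-q}.\tag{10}$$

This derivation uses only (6a)–(6c). It is valid for any numbers $\varepsilon_L,\varepsilon_R\in[0,\sigma)$ for which those inequalities hold.

For the exact value we take squared coordinates as variables, a known way to expose hidden convexity (cf. [1]). For $p\in\mathbb R_+^r$ let

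$$\Phi(p)=\varepsilon_R^2\sum_{j=1}^r\frac{(|\bar\xi_j|+\sqrt{p_j})^2}{\sigma_j^2-\varepsilon_R^2},\qquad\Psi(p)=\Phi(p)+\sum_{j=1}^r(|\bar\xi_j|+\sqrt{p_j})^2 .$$

Consider the following problem in the nonnegative variables $p_1,\dots,p_r$ and $g_0,\dots,g_r$:

$$\begin{aligned}\text{maximize}\quad&\textstyle\sum_{j=1}^rp_j+\Phi(p)\\
\text{subject to}\quad&\textstyle\sum_{j=1}^r(\sigma_j^2-\varepsilon_L^2)g_j\le\varepsilon_L^2g_0,\\
&\textstyle\sum_{j=1}^r(\sigma_j\sqrt{p_j}-\sqrt{g_j})^2+(\|\bar r\|-\sqrt{g_0})^2\le\big(\delta+\varepsilon_1\sqrt{\Psi(p)}\big)^2.\end{aligned}\tag{11}$$

**Proposition 3.** *Let $\varepsilon_2<\sigma$. For every $A\ne0$ and every $\bar b$ the following hold.*

1. *Problem (11) is convex, and its optimal value is $\Delta^2$.*
2. *If $q\ge1$, then $\Delta=\infty$, and $B\tilde A$ is singular on $\mathcal R(B)$ for some admissible pair.*
3. *If $q<1$, then (5) has a unique solution for every admissible perturbation, and*

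$$\nu^2+(H_0/c_R)^2\le\Delta^2\le H^2+(\nu+H\tan\theta_R)^2.\tag{12}$$

*The upper bound is attained whenever $\bar x$ is a multiple of $v_r$.*

*Proof.* The functions $\sqrt{p_j}$ and $\sqrt{p_jg_j}$ are concave. Expanding the squares shows that $\Phi$, $\Psi$ and the right side of the second constraint are concave, while its left side is convex. So (11) is a convex problem.

Given $x,s$ satisfying (6a)–(6c), put $p_j=h_j^2$, $g_j=\eta_j^2$ and $g_0=\|s_0\|^2$. Then $\|x_0\|^2\le\Phi(p)$ and $\|x\|^2\le\Psi(p)$. By (9) and the triangle inequality this point is feasible, and its objective value is at least $\|x-\bar x\|^2$.

Conversely, take a feasible point. Choose $h_j=\pm\sqrt{p_j}$ with $h_j\bar\xi_j\ge0$, and $\eta_j=\pm\sqrt{g_j}$ with $\eta_jh_j\le0$. Choose $x_0\in\mathcal N(A)$ with $\|x_0\|^2=\Phi(p)$, which is possible because $\Phi=0$ when $n=r$. If $m>r$, let $s_0=\sqrt{g_0}\,u_0$, where $u_0\in\mathcal N(A^T)$ is a unit vector with $\bar r=\|\bar r\|u_0$. If $m=r$, let $s_0=0$, noting that then $\bar r=0$ and $\eta=0$. Now $\|x\|^2=\Psi(p)$, conditions (6a)–(6c) hold, and $\|x-\bar x\|^2$ equals the objective value. This proves part 1.

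For $t\ge0$ put $\ell=\sigma t\sin\theta_L+\|\bar r\|c_L$. Consider the point with

$$p_r=t^2,\qquad g_r=\ell^2\sin^2\theta_L,\qquad g_0=\ell^2c_L^2,$$

and all other variables zero. The first constraint holds with equality, and the second reduces to

$$\big|\sigma c_Lt-\|\bar r\|\sin\theta_L\big|\le\delta+\varepsilon_1\sqrt{\Psi(p)}.\tag{13}$$

At this point $\Phi(p)\ge\nu^2+t^2\tan^2\theta_R$ and $\Psi(p)\ge\beta^2+t^2/c_R^2$.

If $q\ge1$, then $\sigma c_Lt\le\varepsilon_1t/c_R$. So (13) holds for all large $t$, and $\Delta=\infty$. The case $\bar b=0$, $\delta=0$ gives an admissible pair for which the homogeneous problem has a nonzero solution. This proves part 2.

If $q<1$, the upper bound in (12) is (10). For $\bar b=0$ and $\delta=0$ it shows that $B\tilde A$ is injective on $\mathcal R(B)$. Hence $B\tilde A$ is a bijection of that space, which gives unique solvability. The choice $t=H_0$ satisfies (13) and gives the lower bound. Finally, if $\bar x$ is a multiple of $v_r$, then $\sqrt{\Phi(p)}=\nu+t\tan\theta_R$ and $\sqrt{\Psi(p)}=\beta+t/c_R$. The choice $t=H$ then gives equality in (13) and attains the upper bound. ∎

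The two resulting bounds for $\Delta$ differ by a factor of at most $\sqrt{1+\sin\theta_R}/(1-q)$. Also, $\varepsilon_R\|\bar y\|\le\nu\le\varepsilon_R\|\bar y\|/c_R$. Hence, as $(\varepsilon_1+\varepsilon_2)/\sigma\to0$, and uniformly in all the data,

$$\Delta=\Big(1+O\big(\tfrac{\varepsilon_1+\varepsilon_2}{\sigma}\big)\Big)\left[\Big(\frac{\delta+\varepsilon_1\|\bar x\|}{\sigma}+\frac{\varepsilon_L\|\bar r\|}{\sigma^2}\Big)^2+\varepsilon_R^2\|\bar y\|^2\right]^{1/2}.\tag{14}$$

### 2.3. The Unmatched Normal Equations.

Let $m>n=r$. Then $q<1$ means $\varepsilon_1^2+\varepsilon_2^2<\sigma^2$, and (10) becomes (4). If $\varepsilon_1=0$, the two bounds in (12) coincide, so (4) is the exact worst-case error for every $\bar b$.

We can also keep the directional information in (3). For a unit vector $x$,

$$2x^TB\tilde Ax=\|Ax+E_1x+E_2^Tx\|^2+\|Ax\|^2-\|E_1x\|^2-\|E_2^Tx\|^2\ge2\alpha,$$

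where $2\alpha=\sigma^2-\varepsilon_1^2-\varepsilon_2^2+(\sigma-\varepsilon_1-\varepsilon_2)_+^2$. For $q<1$ this gives $\|(B\tilde A)^{-1}\|\le1/\alpha$, while (4) with $\bar b=0$ bounds $\|(B\tilde A)^{-1}B\|$. Put $e=\delta b-E_1\bar x$. Since $\delta x=(B\tilde A)^{-1}B(\bar r+e)$ and $B=E_2$ on $\mathcal N(A^T)$,

$$\|\delta x\|\le\frac{\|P_{\mathcal R(A)}e\|}{\sqrt{\sigma^2-\varepsilon_2^2}-\varepsilon_1}+\frac{\|E_2(\bar r+P_{\mathcal N(A^T)}e)\|}{\alpha}.$$

This inequality has no neglected terms, and it implies (3) to first order.

**Remark 4.** For rank-deficient $A$, the analyses in [7] and [12] concern other solutions than the one in $\mathcal R(B)$. Both are covered by the estimates above.

In [7] it is assumed that $\operatorname{rank}(B\tilde A)=r$, and (3) bounds the distance from $\bar x$ to the solution set. Suppose that this rank condition holds, that $B\tilde Ax=Bb$ is consistent, and that $\varepsilon_1^2+\varepsilon_2^2<\sigma^2$. Apply Proposition 3 to $AV$ with perturbations $E_1V$ and $V^TE_2$. It shows that $V^TB\tilde AV$ is nonsingular, and gives a $\xi$ with $V^TB(b-\tilde AV\xi)=0$ such that $V\xi-\bar x$ satisfies (4). The vector $B(b-\tilde AV\xi)$ lies in $\mathcal R(B\tilde A)=\mathcal R(B\tilde AV)$, where $V^T$ is injective, so it vanishes. Thus (4) bounds the distance to the solution set, whatever the rank of $B$.

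In [12] the solution is $(B\tilde A)^\dagger Bb$. If $\tilde A$, $B$ and $B\tilde A$ have rank $r$, this vector solves $B\tilde Ax=Bb$ and lies in $\mathcal R(\tilde A^T)$. For $\varepsilon_1<\sigma$, Lemma 1 applied to $\tilde A^T$ gives (6a) with $\varepsilon_R=\varepsilon_1$. Hence (10) holds with this value of $\varepsilon_R$, provided the resulting $q$ is less than 1.

### 2.4. The Unmatched Minimum-Norm Problem.

For $n>m=r$ the condition $q<1$ is again $\varepsilon_1^2+\varepsilon_2^2<\sigma^2$. The normwise form of [7, Proposition 2] is the sum of $(\delta+\varepsilon_1\|\bar x\|)/\sigma$ and $\varepsilon_2\|\bar y\|$. By (14), the true first-order value is the square root of the sum of their squares.

When $\tilde ABy=b$ is inconsistent, one minimizes $\|b-\tilde ABy\|$ and puts $x=By$. This is the case left open in [12, Section 3].

**Proposition 5.** *Let the perturbations be admissible, with $\varepsilon_2<\sigma$ and $\varepsilon_1<\sigma c_R/\sqrt2$. Then $\|b-\tilde Ax\|$ has a unique minimizer $x\in\mathcal R(B)$. It satisfies (10) with $\varepsilon_L$ replaced by $\varepsilon_1/c_R$.*

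*Proof.* By Lemma 1 we have $x=(V+G)\xi$ and

$$\tilde A(V+G)=U\Sigma+E_1(V+G),\qquad\|E_1(V+G)\|\le\varepsilon_1/c_R.\tag{15}$$

This matrix has full column rank, so the minimizer is unique. The residual $s=b-\tilde Ax$ is orthogonal to its range, whence $\|\Sigma\eta\|\le(\varepsilon_1/c_R)\|s\|$. This is (6b) with $\varepsilon_L=\varepsilon_1/c_R$. Conditions (6a) and (6c) hold as before, and $q=\tan\theta_L<1$. ∎

To first order, the bound is (14) with $\varepsilon_1\|\bar r\|/\sigma^2$ as the residual term. In this formulation it is therefore the error in the projector that interacts with the residual.

## 3. Convergence Analysis of the BA Iteration.

We now turn to the BA Iteration of [7],

$$x^{k+1}=x^k+\mu B(b-\tilde Ax^k),\qquad x^0=0,\qquad T=I-\mu B\tilde A,\qquad\mu>0.\tag{16}$$

The criterion in [7, Proposition 4] requires the eigenvalues of $B\tilde A$. We first determine where they can lie, given only $A$, $\varepsilon_1$ and $\varepsilon_2$.

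### 3.1. The Spectrum.

In this subsection matrices may be complex, and $\varepsilon_1,\varepsilon_2\ge0$ are arbitrary. Put $\kappa=\varepsilon_1\varepsilon_2$ and $\gamma(\tau)=\tau^2-\varepsilon_1^2-\varepsilon_2^2$. For $\tau\ge0$ define

$$\Lambda(\tau)=\big\{z\in\mathbb C:\ (|z|-\kappa)_+^2\le\tau^2\big(2\Re z-\gamma(\tau)\big)\big\}.\tag{17}$$

For $\kappa=0$ this is a disc centered at $\tau^2$. In general its curved boundary is part of a Cartesian oval, as arises for products of two discs [10]. The proof below uses the multiplier technique of structured singular value analysis [5]. The point is that a single multiplier is optimal for all singular values at once.

**Proposition 6.** *Let $A\in\mathbb C^{m\times n}$, $m\ge n$, have singular values $\sigma_1,\dots,\sigma_n\ge0$. If $\|E_i\|\le\varepsilon_i$, then all eigenvalues of $(A^*+E_2)(A+E_1)$ lie in $\bigcup_j\Lambda(\sigma_j)$.*

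*If $m>n$, then every $z\in\Lambda(\sigma_j)$ is an eigenvalue for some such complex $E_1,E_2$. For real $A$ the perturbations can be taken real if $z$ is real, or if $\sigma_j$ is repeated and $m\ge n+2$.*

*Proof.* For the inclusion we may assume $\varepsilon_1,\varepsilon_2>0$, by continuity of (17). Let $z$ be an eigenvalue with eigenvector $x$. Put $y=(A+E_1)x$, $t=|z|$ and $d=\max(\varepsilon_2^2,\varepsilon_2t/\varepsilon_1)$. Since $y-Ax=E_1x$ and $A^*y-zx=-E_2y$,

$$Q=d\big(\|y-Ax\|^2-\varepsilon_1^2\|x\|^2\big)+\|A^*y-zx\|^2-\varepsilon_2^2\|y\|^2\le0 .$$

Let $y_0$ be the part of $y$ orthogonal to $u_1,\dots,u_n$. Then $Q$ is the sum of $(d-\varepsilon_2^2)\|y_0\|^2\ge0$ and of $n$ Hermitian forms in $(v_j^*x,u_j^*y)$, with matrices

$$\begin{pmatrix}d(\sigma_j^2-\varepsilon_1^2)+t^2&-\sigma_j(d+\bar z)\\-\sigma_j(d+z)&d+\sigma_j^2-\varepsilon_2^2\end{pmatrix}.$$

The determinant of this matrix, divided by $d$, is

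$$\sigma_j^2\big(\gamma(\sigma_j)-2\Re z\big)+\kappa^2+t^2-\varepsilon_1^2d-\varepsilon_2^2t^2/d=\sigma_j^2\big(\gamma(\sigma_j)-2\Re z\big)+(t-\kappa)_+^2 .$$

The $(2,2)$ entry is nonnegative. If $z$ were outside every $\Lambda(\sigma_j)$, all the forms would be positive definite. Since $x\neq0$, this would give $Q>0$, a contradiction.

For the converse let $z\in\Lambda(\tau)$, where $\tau=\sigma_j$. We construct $a=(a_1,a_2)\in\mathbb C^2$ with

$$|a_1-\tau|^2+|a_2|^2=\varepsilon_1^2,\qquad|z-\tau a_1|\le\varepsilon_2\|a\|.\tag{18}$$

If $\tau=0$, take $a=(\varepsilon_1,0)$. Otherwise write $2\Re z=\gamma(\tau)+\zeta^2$ with $\zeta\ge0$, so that $|z|\le\kappa+\tau\zeta$. The number $w=z-\tau^2+\varepsilon_2^2$ satisfies

$$|w|^2=|z|^2+(\tau^2-\varepsilon_2^2)(\varepsilon_1^2-\zeta^2)\le(\tau\varepsilon_1+\varepsilon_2\zeta)^2 .$$

Hence there is a real multiple $e$ of $w$ with $|e|\le\varepsilon_1$ and $|w-\tau e|\le\varepsilon_2\zeta$. Put $a_1=\tau+e$ and $a_2=(\varepsilon_1^2-|e|^2)^{1/2}$. Then $\|a\|^2=\tau^2+2\tau\Re e+\varepsilon_1^2$ and $z-\tau a_1=w-\tau e-\varepsilon_2^2$. Expanding the square gives

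$$|z-\tau a_1|^2-\varepsilon_2^2\|a\|^2=|w-\tau e|^2-\varepsilon_2^2\zeta^2\le0,$$

which proves (18).

By (18) there is an $f\in\mathbb C^2$ with $\|f\|\le\varepsilon_2$ and $f_1a_1+f_2a_2=z-\tau a_1$. Let $u_0$ be a unit vector orthogonal to $u_1,\dots,u_n$, and put

$$E_1=\big((a_1-\tau)u_j+a_2u_0\big)v_j^*,\qquad E_2=v_j(f_1u_j^*+f_2u_0^*).$$

Then $\|E_i\|\le\varepsilon_i$ and $(A^*+E_2)(A+E_1)v_j=zv_j$. If $A$ and $z$ are real, everything can be chosen real. In the remaining real case, replace $u_j,v_j,u_0$ by orthonormal pairs, and each complex number by its real $2\times2$ representation. This preserves the norms and the eigenvalue $z$. ∎

### 3.2. The Iteration Error.

Since $T$ is not normal, its eigenvalues alone do not control the error after finitely many steps. We therefore use the numerical radius $w(X)=\max_{\|x\|=1}|x^*Xx|$, with $x$ complex. It satisfies $\|X\|\le2w(X)$ and Berger's inequality $w(X^k)\le w(X)^k$; see [15]. Define

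$$\varrho=\max\{|1-\mu z|:\ z\in\Lambda(\sigma_1)\cup\Lambda(\sigma)\},\qquad\mu_{\max}=\min\{\mu_*(\sigma_1),\mu_*(\sigma)\},$$

where, for $\gamma(\tau)>0$,

$$\mu_*(\tau)=\begin{cases}\dfrac{2}{(\tau+\varepsilon_1)(\tau+\varepsilon_2)},&\tau\ge\varepsilon_1+\varepsilon_2,\\[2ex]\dfrac{\tau^2-\varepsilon_1^2-\varepsilon_2^2}{(\tau^2-\varepsilon_1^2)(\tau^2-\varepsilon_2^2)},&\tau<\varepsilon_1+\varepsilon_2.\end{cases}$$

**Proposition 7.** *Let $A$ have full column rank, and let $\varepsilon_1^2+\varepsilon_2^2<\sigma^2$.*

1. *For all perturbations (2) and all $k$, we have $\|T^k\|\le2\varrho^k$.*
2. *We have $\varrho<1$ if and only if $\mu<\mu_{\max}$.*
3. *If $m>n$, then $\varrho$ is the maximum of $\rho(T)$ over complex perturbations. Real perturbations attain it if $\varepsilon_1\varepsilon_2=0$, or if $\sigma_1$ and $\sigma$ are repeated and $m\ge n+2$.*
4. *If $m>n$ and $\varepsilon_1+\varepsilon_2\le\sigma$, then for every $\mu\ge\mu_{\max}$ there are real perturbations with $\rho(T)\ge1$.*

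*Proof.* For $\tau\in[\sigma,\sigma_1]$, the condition $z\in\Lambda(\tau)$ reads

$$2\Re z\ge\varphi(\tau,|z|),\qquad\varphi(\tau,t)=\gamma(\tau)+(t-\kappa)_+^2/\tau^2>0 .$$

For a unit vector $x\in\mathbb C^n$ we have

$$x^*B\tilde Ax=\big((Ax)^*+x^*E_2\big)(Ax+E_1x).$$

By Proposition 6, applied to the $m\times1$ matrix $Ax$, this number lies in $\Lambda(\|Ax\|)$. So $w(T)$ is at most the maximum of $|1-\mu z|$ over the compact set of pairs $(\tau,z)$ with $\sigma\le\tau\le\sigma_1$ and $z\in\Lambda(\tau)$.

Suppose a maximizing pair has $\sigma<\tau<\sigma_1$. The point $z$ cannot be interior to any $\Lambda(\tau')$ with $\tau'\in[\sigma,\sigma_1]$, since $|1-\mu z|$ has no local maximum. Therefore $2\Re z=\varphi(\tau,|z|)$, and $\tau$ minimizes $\varphi(\cdot,|z|)$ on this interval. Differentiation gives

$$|z|=\kappa+\tau^2,\qquad2\Re z=2\tau^2-\varepsilon_1^2-\varepsilon_2^2 .$$

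For every $\tau\in[\sigma,\sigma_1]$ these two equations are satisfied by a point of $\Lambda(\tau)$, because they prescribe $0<\Re z\le|z|$. At these points

$$|1-\mu z|^2=1-\mu(2\tau^2-\varepsilon_1^2-\varepsilon_2^2)+\mu^2(\kappa+\tau^2)^2 .$$

This is strictly convex in $\tau^2$ and has no interior maximum, a contradiction. Hence $w(T)\le\varrho$, and part 1 follows.

Next, $|1-\mu z|<1$ is equivalent to $\mu<2\Re z/|z|^2$. The minimum of $2\Re z/|z|^2$ over $\Lambda(\tau)$ equals the minimum of $\varphi(\tau,t)/t^2$ subject to $\varphi(\tau,t)\le2t$. Put

$$t_1=(\tau-\varepsilon_1)(\tau-\varepsilon_2),\qquad t_2=(\tau+\varepsilon_1)(\tau+\varepsilon_2).$$

Then $t_1t_2=\kappa^2+\tau^2\gamma(\tau)$, and for $t\ge\kappa$,

$$\tau^2\varphi=t^2-2\kappa t+t_1t_2,\qquad\tau^2(\varphi-2t)=(t-t_1)(t-t_2).$$

For $t\le\kappa$ the function $\varphi$ is constant. It follows that $\varphi/t^2$ decreases up to $t_*=t_1t_2/\kappa>\kappa$ and increases afterwards, with $t_*=\infty$ if $\kappa=0$. The largest feasible $t$ is $t_2$.

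If $\tau\ge\varepsilon_1+\varepsilon_2$, then $t_1\ge\kappa$ and $t_*\ge t_2$. The minimum is then $2/t_2$, attained at the real point $z=t_2$. Otherwise $t_1<\kappa<t_*<t_2$, so $t_*$ is feasible and the minimum is $\gamma(\tau)/(t_1t_2)$. In both cases the minimum is $\mu_*(\tau)$, which proves part 2.

Parts 3 and 4 follow from Proposition 6. For $\kappa=0$ the sets are discs with real centers, so $\varrho$ is attained at a real point. In part 4 the relevant point is the real number $(\sigma_1+\varepsilon_1)(\sigma_1+\varepsilon_2)$. ∎

If $A$ has full row rank, then $x^k=By^k$ with $y^{k+1}=y^k+\mu(b-\tilde ABy^k)$. Since (17) is symmetric in $\varepsilon_1$ and $\varepsilon_2$, Proposition 7 applied to $A^T$ gives the same conclusions for $I-\mu\tilde AB$, with $m$ and $n$ interchanged.

We can now show that convergence breaks down at the same point as solvability. Only real perturbations are involved here.

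**Proposition 8.** *Let $\varepsilon_2<\sigma$, and suppose that $A$ is not both square and nonsingular. The following are equivalent.*

1. *$q<1$. That is, $\varepsilon_1^2+\varepsilon_2^2<\sigma^2$ if $A$ has full rank, and $\sigma\varepsilon_1+\varepsilon_2^2<\sigma^2$ otherwise.*
2. *Problem (5) is uniquely solvable for every admissible pair and every $b$.*
3. *There is a $\mu>0$ such that (16) converges for every admissible pair and every $b$.*

*Proof.* Statements 1 and 2 are equivalent by Proposition 3. If statement 3 holds, the limit solves (5) for every $b$. Then $B\tilde A$ maps $\mathcal R(B)$ onto itself, which gives statement 2.

Assume statement 1. For full rank, Proposition 7 gives statement 3. Otherwise $c_L=c_R$, and $q<1$ is the same as $(\varepsilon_1/c_R)^2+\varepsilon_2^2<\sigma^2$. The iterates lie in $\mathcal R(B)$, so $x^k=(V+G)\xi^k$ with

$$\xi^{k+1}=\xi^k+\mu V^TB\big(b-\tilde A(V+G)\xi^k\big).$$

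By (15), this is the BA Iteration for the matrix $U\Sigma$, which has full column rank, with error bounds $\varepsilon_1/c_R$ and $\varepsilon_2$. Proposition 7 applies with these bounds. ∎

### 3.3. The Noise Error.

Here $\tilde A$ and $B$ may be any pair for which $c_T=\sup_{j\ge0}\|T^j\|$ is finite. The noise error after $k$ steps is $S_k\delta b$, where

$$S_k=\Gamma_kB,\qquad\Gamma_k=\mu\sum_{j=0}^{k-1}T^j .$$

The general bound in [7, Eq. (33)] is $\|S_k\|\le c_T\mu k\|B\|$, although the experiments there suggest growth like $\sqrt k$. We extend the argument used for column iterations in [7, Section 3.4.3] to arbitrary $B$.

**Proposition 9.** *Let $N\in\mathbb R^{n\times n}$ be arbitrary, and let $W\in\mathbb R^{m\times m}$ satisfy $u^TWu\ge\|u\|^2$ for all $u$. Then*

$$\|S_k\|\le\sqrt{c_T(1+c_T)\|N\|\,\mu k}+c_T\,\mu k\,\|BW-N\tilde A^T\|.\tag{19}$$

*Proof.* Put $F=BW-N\tilde A^T$. Since $S_k\tilde A=I-T^k$, we have

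$$S_kWS_k^T=\Gamma_kN(I-T^k)^T+\Gamma_kFS_k^T .$$

Evaluate the quadratic form at a unit vector $v$ with $\|S_k^Tv\|=\|S_k\|$, and use $\|\Gamma_k\|\le c_T\mu k$. This gives

$$\|S_k\|^2\le c_T\mu k\big((1+c_T)\|N\|+\|F\|\,\|S_k\|\big),$$

and (19) follows by solving the quadratic inequality. ∎

With $W=I$, the choice $N=0$ recovers the linear bound. The choice $N=M$ for $B=M\tilde A^T$ recovers the bound for column iterations in [7]. The choice $W=N=I$ shows that the linear term need only carry the mismatch $\|B-\tilde A^T\|$. In particular, under the assumptions of Proposition 7 and for $\mu<\mu_{\max}$, we have $c_T\le2$ and

$$\|S_k\|\le\sqrt{6\mu k}+2\mu k(\varepsilon_1+\varepsilon_2).$$

Both terms in (19) are needed. Take the scalars $\tilde A=a$ and $B=a+\varepsilon$, with $k\ge2$, $\varepsilon\ge0$ and $\mu\varepsilon^2\le1/2$. As $a\to0^+$ we get $S_k\to\mu k\varepsilon$. For $a=(\mu k)^{-1/2}$ we get $0\le T\le1-1/k$, and so $S_k=(1-T^k)/a\ge\frac12\sqrt{\mu k}$. In both cases $c_T=1$.

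The matrix errors are covered by the same estimate, because

$$x^k-\bar x=-T^k\bar x+S_k(\delta b-E_1\bar x)+\Gamma_kE_2\bar r .$$

**Remark 10.** Consider a block-row method with row blocks $R_i$ of $\tilde A$, symmetric positive definite weights $M_i$, and parameters $0<\omega_i<2/\rho(R_i^TM_iR_i)$. One sweep is a step of (16) with $\mu=1$ and $B=\tilde A^T(D+L)^{-1}$ [9, Proposition 4]. Here $D=\operatorname{diag}(\omega_i^{-1}M_i^{-1})$, and $L$ is the strictly lower block triangular part of $\tilde A\tilde A^T$. The matrix $T$ is a product of the contractions $I-\omega_iR_i^TM_iR_i$, so $c_T=1$. Moreover,

$$u^T(D+L)u=u^TDu+\tfrac12\|\tilde A^Tu\|^2-\tfrac12\sum_i\|R_i^Tu_i\|^2\ge\chi\|u\|^2,$$

where $u_i$ are the blocks of $u$ and $\chi=\min_i\lambda_{\min}\big(\omega_i^{-1}M_i^{-1}-\tfrac12R_iR_i^T\big)>0$. Taking $W=(D+L)/\chi$ and $N=I/\chi$ gives $\|S_k\|\le\sqrt{2k/\chi}$. This needs neither the reciprocal singular value in [8] nor the extra boundedness condition in [13].

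## 4. Examples.

We give three examples that can be evaluated by hand.

### 4.1. Sensitivity.

Let $A=(1,0)^T$, $\bar b=(1,1)^T$, $\delta=0$ and $\varepsilon_1=\varepsilon_2=\varepsilon$. The normwise form of (3) gives $2\varepsilon$. By Proposition 3 the true worst-case error is $\Delta=2\varepsilon/(\sqrt{1-\varepsilon^2}-\varepsilon)$.

| $\varepsilon$ | 0.1 | 0.5 | 0.7 | $1/\sqrt2$ |
|---|---|---|---|---|
| first-order estimate | 0.2 | 1.0 | 1.4 | 1.41 |
| $\Delta$ | 0.223 | 2.73 | 99.0 | $\infty$ |

At $\varepsilon=1/\sqrt2$, the pair $\tilde A=(\frac12,\frac12)^T$, $B=(\frac12,-\frac12)$ has $B\tilde A=0$. A matched pair remains nonsingular for all $\varepsilon<1$.

Next let $A=\operatorname{diag}(1,0)$, $\bar b=(1,0)^T$, $\varepsilon_1=\delta=0$ and $\varepsilon_2=\sin\theta<1$. The right side of (3) vanishes, and $\bar x$ does solve $BAx=B\bar b$. The iteration, however, selects the solution in $\mathcal R(B)$, and Proposition 3 gives $\Delta=\tan\theta$. This value is attained when $B$ has first column $\cos\theta\,(\cos\theta,\sin\theta)^T$ and second column zero.

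### 4.2. Convergence.

Let $A\in\mathbb R^{4\times2}$ have orthonormal columns, and let $\varepsilon_1=\varepsilon_2=0.7$. The largest possible real eigenvalue of $B\tilde A$ is $1.7^2$, which would suggest the condition $\mu<0.692$. By Proposition 7 the exact condition for real perturbations is $\mu<0.02/0.51^2\approx0.0769$. Complex eigenvalues near the imaginary axis thus reduce the safe range by a factor of nine.

## 5. Conclusion.

For backprojectors that keep the rank of $A$ and lie at distance less than $\sigma$ from $A^T$, we replaced the first-order theory of unmatched pairs by an exact one. It gives the set of perturbed solutions, the worst-case error, and the threshold at which that error becomes infinite. Except for square nonsingular matrices, the same threshold decides whether the BA Iteration can be made to converge for all admissible errors.

In large CT problems the mismatch often exceeds this threshold. The eigenvalue inclusion of Proposition 6 still applies there, and so does the noise bound of Proposition 9 when $T$ is power bounded. Proposition 8 shows that a convergence guarantee beyond the threshold must use more about the errors than their norms.
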